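# A short proof of the decomposition of contracts for acquiring information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent acquires information at a convex cost, out of sight of the principal who pays him. Clark and Reggiani (2021) decompose Pareto optimal contracts under limited liability into a share of output, a state-dependent transfer, and a distortion built from the Hessian of the cost. We give a short proof, assuming as they do that the chosen experiment has full support and that the cost is twice continuously differentiable there. 1) When the agent's capacity is slack and the Hessian is positive definite, the decomposition follows from differentiating his best response and exchanging pay between two outcomes. The multipliers are explicit. 2) Mixing contracts with output extends the decomposition to exhausted capacity and, when output is everywhere positive, to singular Hessians. 3) Examples show that the original wording fails in three boundary cases.

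## 1 Introduction

A principal who cannot see how much research her adviser does must pay him on what she can see: the decision $d$ he takes and the state $\theta$ that occurs. Selling him the output $y$ would make his research efficient. Liability limits obstruct the sale, and the question is how the best contract departs from it.

The main result of Clark and Reggiani (2021, Proposition 3), hereafter CR, is that a Pareto optimal contract has the form $b=\alpha y-\beta-\gamma$. Here $\alpha$ is a piece rate, $\beta$ depends only on the state, and

$$
\gamma(d,\theta)=\frac1{\pi(\theta)}\sum_{d',\theta'}\frac{\partial^2c(p)}{\partial p(d|\theta)\,\partial p(d'|\theta')}\left((1-\xi)\,p(d'|\theta')-\frac{\lambda(d',\theta')}{\pi(\theta')}\right).\tag{1}
$$

In this formula $\pi$ is the prior, $p$ is the agent's experiment, assumed to have full support, and $c$ is his smooth convex cost. The terms $\lambda$ and $\xi$ are multipliers for the liability limits and for participation.

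CR optimize jointly over the contract, the experiment, and the agent's multipliers, subject to four families of constraints. Most of their proof verifies a constraint qualification, by block inversion of a Jacobian, so that the calculus of normal cones applies.

None of this is needed. Ask how the experiment would move if the agent were handed a little of the principal's claim $\alpha y-b$, and call the answer $\phi$. By the agent's first-order condition, that claim equals the Hessian applied to $\phi$, up to a state-dependent transfer. This is already the decomposition. Since the Hessian is symmetric, $\phi$ also measures the incentive benefit of raising each payment. Pay should therefore go where $\phi$ is large relative to the probability of paying. The cutoff is $1-\xi$, and $\lambda$ records the distance from it.

This argument uses slack capacity and a positive definite Hessian, as does CR's proof. The wording of their proposition is broader: it admits capacity that is exactly exhausted, and strictly convex costs whose Hessian is singular. A second short argument deals with these cases. The wording has to be corrected in three places, each justified by an example in Section 5:

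- The bound $\xi\le1$ can fail when $\alpha<1$ and the principal's scaled payoff is negative.
- When capacity is exactly exhausted, the piece rate may have to be lowered.
- The formula can fail when the Hessian is singular and some outputs are zero.

**Related literature.** The only earlier proof of (1) known to us is CR's. Clark (2024) develops their idea that a capacity constraint acts like a scaling of output. His appendix suggests, for a problem without liability limits, reading the scale off a multiplier on capacity, as we do in Proposition 4.

Georgiadis, Ravid and Szentes (2024) show that an agent who chooses a distribution freely must be paid its marginal cost plus a constant, and they optimize over distributions. Whitmeyer and Zhang (2022) likewise pin down relative payments, state by state, for information acquisition. Krähmer (2026) studies flexible moral hazard with liability limits on both sides. We optimize over payments and differentiate the agent's response, a method used in security design by Hébert (2018) and Yang (2020).

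Our other tools are also borrowed. The exchange argument is that of the Neyman–Pearson lemma, familiar in contracting from the live-or-die contracts of Innes (1990). That a lower bound on a convex function needs no constraint qualification goes back to Arrow, Hurwicz and Uzawa (1961). Dütting, Roughgarden and Talgam-Cohen (2021) mix a contract with output to repair approximate incentive compatibility. The contribution here is to derive the decomposition from these tools alone.

## 2 Model

The sets $D$ of decisions and $\Theta$ of states are finite, the prior $\pi$ has full support, and output is $y:D\times\Theta\to[0,\infty)$. We index outcomes $(d,\theta)$ by $i$ and $j$, and write $\langle f,g\rangle=\sum_if_ig_i$.

An *experiment* is recorded as a joint distribution $p(d,\theta)=\pi(\theta)p(d|\theta)$. The cost $c$ is convex and continuous on the set of experiments. The agent has capacity $k\in(\min c,\infty]$, where $k=\infty$ removes the constraint. For a contract $b:D\times\Theta\to\mathbb R$, put

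$$
U(b,p)=\langle p,b\rangle-c(p),\qquad V(b)=\max\{U(b,p):c(p)\le k\}.
$$

A maximizer is *optimal for* $b$. Note that $|V(b)-V(u)|\le\max_i|b_i-u_i|$. A profile $(b,p)$ is *feasible* if $p$ is optimal for $b$ and $b$ lies in $\mathscr B=\{b:0\le b\le y\}$.

The principal's payoff is $\Pi=\langle p,\alpha y-b\rangle$, where $\alpha\in[0,1]$. The actual problem has $\alpha=1$, so that $\Pi\ge0$ at feasible profiles. Smaller values of $\alpha$ give CR's perturbed problems. *Welfare* is the sum of the two payoffs, $W(p)=U(\alpha y,p)$.

Let $\mathscr P(\alpha)$ be the set of Pareto optimal feasible profiles. It contains each of CR's sets $\mathscr P(\alpha,r)$. *Participation is slack* at $(b,p)$ if, for some $r<V(b)$, the profile is best for the principal among feasible profiles that give the agent at least $r$.

**The agent's problem.** Experiments move in the space

$$
T=\Big\{v:\sum_dv(d,\theta)=0\text{ for every }\theta\Big\}.
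$$

Its orthogonal complement $T^\perp$ consists of the state-dependent transfers. Write $f\equiv g$ when $f-g\in T^\perp$.

Call $p$ *smooth* if all its entries are positive and $c$ is twice continuously differentiable near $p$ in $\mathbb R^{D\times\Theta}$. Then $H=\nabla^2c(p)$ is positive semidefinite on $T$. In particular, if $v\in T$ and $\langle v,Hv\rangle=0$, then $Hv\equiv0$.

The agent's problem is concave. Hence a smooth $p$ with $c(p)\le k$ is optimal for $b$ if and only if

$$
b\equiv m\nabla c(p)\quad\text{for some }m\ge1,\text{ with }m=1\text{ if }c(p)<k.\tag{2}
$$

**The decomposition.** We say that $(b,p)$ *decomposes at rate* $a$ if there are $\beta\in T^\perp$, $\lambda\in\mathbb R^{D\times\Theta}$ and $\xi\ge0$ such that

$$
b=ay-\beta-\gamma,\qquad\gamma=H\phi,\qquad\phi=(1-\xi)p-\lambda\in T,\tag{3}
$$

$$
\lambda_i\ge0\ \text{ if }b_i<y_i,\qquad\lambda_i\le0\ \text{ if }b_i>0.\tag{4}
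$$

Since $\partial/\partial p(d|\theta)=\pi(\theta)\,\partial/\partial p(d,\theta)$, this $\gamma$ is exactly (1). Condition (4) collects CR's four sign restrictions on $\lambda$. The requirement $\phi\in T$ is the remaining equation satisfied by their Lagrange multipliers, $\sum_d\lambda(d,\theta)=(1-\xi)\pi(\theta)$.

## 3 Results

**Summary of results.** Proposition 3 is the counterpart of CR's main result. Its proof uses nothing else in this section and can be read first. Propositions 1, 2 and 4 deal with exhausted capacity and singular Hessians, and give the following description of the actual problem. An experiment is *first-best* if it is optimal for $y$.

**Theorem.** *Let $(b,p)\in\mathscr P(1)$ with $p$ smooth. Suppose that $H$ is positive definite on $T$, or that all outputs are positive. Then $(b,p)$ decomposes at some rate $a>0$ with $\xi\in[0,1]$, and $a=1$ if $c(p)<k$. If $p$ is first-best, one can take $\gamma=0$. Otherwise one can take $a\le1$, and $\beta(\theta)=\min_d\{ay(d,\theta)-\gamma(d,\theta)\}$.*

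### First-best contracts

**Proposition 1.** *Let $p$ be smooth and first-best, with $y\equiv m\nabla c(p)$ as in (2). If $c(p)<k$, then $p$ is optimal for $b$ exactly when $b\equiv y$. If $c(p)=k$, then $p$ is optimal for $b$ exactly when $b\equiv ay$ for some $a\ge1/m$.*

These contracts decompose with $\xi=1$ and $\lambda=\gamma=0$.

*Proof.* Substitute $\nabla c(p)\equiv y/m$ into the condition (2) for $b$. ∎

### The capacity constraint

Moving a contract toward output moves the agent's objective toward welfare. The next lemma records the consequences.

**Lemma 1.** *(a) Let $q$ be optimal for a contract $u$, not necessarily in $\mathscr B$. Let $q'$ be optimal for $u'=(1-s)u+sw$, where $w\equiv\alpha y$ and $0<s\le1$. Then $W(q')\ge W(q)$. If equality holds, $q$ is also optimal for $u'$.*

*(b) Let $(b,p)\in\mathscr P(\alpha)$ with $\Pi\ge0$. Every feasible $(u,q)$ satisfies*

$$
W(q)-W(p)\le\max\{V(u)-V(b),\,0\}.\tag{5}
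$$

*Proof.* (a) Both claims follow from

$$
0\le U(u',q')-U(u',q)=(1-s)\big[U(u,q')-U(u,q)\big]+s\big[W(q')-W(q)\big]\le s\big[W(q')-W(q)\big].
$$

(b) If $V(u)\ge V(b)$, then (5) says that the principal is no better off, which is Pareto optimality. Otherwise $V(u)<V(b)\le W(p)\le V(\alpha y)$. By continuity, some $u'=(1-s)u+s\alpha y\in\mathscr B$ with $0<s\le1$ has $V(u')=V(b)$. If $q'$ is optimal for $u'$, then $W(q)\le W(q')\le W(p)$, by (a) and Pareto optimality. ∎

**Proposition 2.** *Let $(b,p)\in\mathscr P(1)$, with $p$ smooth and not first-best. Then $b\equiv\nabla c(p)$, and $\min_db(d,\theta)=0$ in every state.*

The first conclusion says that $p$ would remain optimal for $b$ if the capacity constraint were removed.

*Proof.* Take $m$ from (2), and set $u(d,\theta)=\big(b(d,\theta)-\min_{d'}b(d',\theta)\big)/m$. Then $0\le u\le b$ and $u\equiv\nabla c(p)$, so $(u,p)$ is feasible. It suffices to show that $u=b$.

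If not, then $V(u)<V(b)$. The proof of Lemma 1(b), with $q=p$, gives $W(q')=W(p)$. By Lemma 1(a), $p$ is optimal for $(1-s)u+sy$. Let $m'$ be the corresponding factor in (2). Then

$$
y\equiv\Big(1+\frac{m'-1}{s}\Big)\nabla c(p),
$$

so $p$ is first-best by (2), a contradiction. ∎

### Optimal distortion

**Proposition 3.** *Let $(b,p)\in\mathscr P(\alpha)$, with $p$ smooth, $c(p)<k$, and $H$ positive definite on $T$. Then $(b,p)$ decomposes at rate $\alpha$, with $\xi=0$ if participation is slack. Moreover $\xi\le1$ if $\Pi\ge0$, and so whenever $\alpha=1$.*

*Proof.*

*Step 1: the agent's response.* Let $P$ be the orthogonal projection onto $T$. The map $v\mapsto P\nabla c(p+v)$ on $T$ takes the value $Pb$ at $0$, where its derivative $PH|_T$ is invertible. By the inverse function theorem, each $u$ near $b$ has an experiment $R(u)$ with $\nabla c(R(u))\equiv u$, where $R$ is continuously differentiable and $R(b)=p$. By (2), $R(u)$ is optimal for $u$. The derivative of $R$ at $b$ is the symmetric map $S=(PH|_T)^{-1}P$. Put

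$$
\phi=S(\alpha y-b).
$$

Then $\phi\in T$ and $H\phi\equiv\alpha y-b$, so $b=\alpha y-\beta-H\phi$ for some $\beta\in T^\perp$. By the symmetry of $S$, the principal's payoff $\langle R(u),\alpha y-u\rangle$ has gradient $\phi-p$ at $u=b$.

*Step 2: exchanging pay.* Suppose that $b+th\in\mathscr B$ for small $t>0$ and that $\langle p,h\rangle\ge0$. The agent does not lose from this change, since he can keep $p$. So the principal cannot gain, and $\langle\phi-p,h\rangle\le0$.

Let $\ell_i=\phi_i/p_i$, and let $e_i$ be the $i$th unit vector. The directions $h=e_i/p_i$ and $h=e_i/p_i-e_j/p_j$ give

$$
\ell_i\le1\ \text{ if }b_i<y_i,\qquad\ell_i\le\ell_j\ \text{ if }b_i<y_i\text{ and }b_j>0.\tag{6}
$$

Define

$$
1-\xi=\min\big(\{1\}\cup\{\ell_j:b_j>0\}\big),\qquad\lambda_i=p_i\,(1-\xi-\ell_i).
$$

Then $\xi\ge0$ and $\phi=(1-\xi)p-\lambda$. The first half of (4) is (6), and the second holds by definition.

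If participation is slack, the principal also cannot gain from $h=-e_j/p_j$ when $b_j>0$. Then $\ell_j\ge1$ for all such $j$, and $\xi=0$.

*Step 3: the bound on $\xi$.* Since $\alpha y\in\mathscr B$, (4) gives $\langle\lambda,\alpha y-b\rangle\ge0$. Therefore

$$
0\le\langle\phi,H\phi\rangle=\langle\phi,\alpha y-b\rangle\le(1-\xi)\,\Pi.\tag{7}
$$

If $\Pi\ge0$ and $\xi>1$, this forces $\phi=0$. But then $\ell=0$, and the definition of $\xi$ gives $\xi\le1$, a contradiction. ∎

The condition $\Pi\ge0$ loses nothing. Inequality (7) holds for every decomposition at rate $\alpha$, whether or not $H$ is singular. So when $\Pi<0$, a multiplier $\xi\le1$ exists only if $b\equiv\alpha y$, and in that case $\xi=1$ and $\lambda=0$ will do.

The last proposition uses CR's weaker hypothesis on capacity, which allows $c(p)=k$. It also allows $H$ to be singular.

**Proposition 4.** *Let $(b,p)\in\mathscr P(\alpha)$, with $p$ smooth, $b\equiv\nabla c(p)$, and $\Pi\ge0$. Suppose that $H$ is positive definite on $T$, or that all outputs are positive. Then $(b,p)$ decomposes at rate $\alpha/(1+\nu)$ for some $\nu\ge0$, with $\xi\in[0,1]$. If $c(p)<k$, then $\nu=0$, and if participation is also slack, then $\xi=0$.*

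*Proof.* For $(v,\rho)\in T\times T^\perp$, write $h=Hv+\rho$. Call the pair *admissible* if

- $h_i\ge0$ wherever $b_i=0$, and $h_i\le0$ wherever $b_i=y_i$;
- $\langle v,b\rangle\le0$ in case $c(p)=k$.

We show that every admissible pair satisfies

$$
\langle v,\alpha y-b\rangle\le\max\{\langle p,h\rangle,0\},\tag{8}
$$

and then apply Farkas' lemma.

*Step 1: if $c(p)=k$, we may assume $\langle v,b\rangle<0$.* One admissible pair with strict inequality is enough, since we can add a small multiple of it and pass to the limit. As $k>\min c$, we have $b\not\equiv0$. If some pair has $h=-b$, then $\langle v,b\rangle=-\langle v,Hv\rangle<0$, and that pair is admissible. Otherwise $b\notin HT+T^\perp$, so some $v$ orthogonal to this subspace has $\langle v,b\rangle<0$. Such a $v$ lies in $T$ and has $Hv\equiv0$, so we can take $h=0$.

*Step 2: proof of (8).* For small $t>0$ there are $q_t=p+tv+o(t)$ and $u_t=b+th+o(t)$ with $u_t\equiv\nabla c(q_t)$:

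- If $H$ is positive definite on $T$, take $u_t=b+th$ and $q_t=R(u_t)$, with $R$ the local inverse constructed in Proposition 3.
- Otherwise, take $q_t=p+tv$ and $u_t=b+\nabla c(q_t)-\nabla c(p)+t\rho$.

In both cases $c(q_t)<k$, so $q_t$ is optimal for $u_t$. Using $b\equiv\nabla c(p)$,

$$
W(q_t)-W(p)=t\langle v,\alpha y-b\rangle+o(t),\qquad V(u_t)-V(b)=t\langle p,h\rangle+o(t).
$$

In the first case $u_t\in\mathscr B$, and (5) gives (8).

In the second case all outputs are positive, and $u_t$ violates the liability limits by at most $o(t)$. The contract $w=\alpha y+(\tfrac12-\alpha)\min_iy_i$ lies strictly inside them. Mixing $u_t$ with a weight $o(t)$ of $w$ therefore brings it into $\mathscr B$. This changes $V$ by $o(t)$ and, by Lemma 1(a), does not lower welfare. Again (5) gives (8).

*Step 3: the multipliers.* By (8), admissibility and the inequalities $\sigma\ge0$ and $\sigma\ge\langle p,h\rangle$ together imply $\sigma\ge\langle v,\alpha y-b\rangle$. All of these are linear in $(v,\rho,\sigma)$. Farkas' lemma gives an identity

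$$
\sigma-\langle v,\alpha y-b\rangle=(1-\kappa)\sigma+\kappa\big(\sigma-\langle p,h\rangle\big)+\langle\lambda',h\rangle-\nu\langle v,b\rangle,
$$

where $\kappa\in[0,1]$, $\lambda'$ satisfies (4), and $\nu\ge0$, with $\nu=0$ if $c(p)<k$. With $\phi'=\kappa p-\lambda'$, it reads

$$
\langle v,\alpha y-(1+\nu)b\rangle=\langle\phi',Hv+\rho\rangle\quad\text{for all }(v,\rho)\in T\times T^\perp.
$$

Hence $\phi'\in T$ and $\alpha y-(1+\nu)b\equiv H\phi'$. Dividing by $1+\nu$ gives (3), with $1-\xi=\kappa/(1+\nu)$ and $\lambda=\lambda'/(1+\nu)$.

If participation is slack, the feasible profiles of Step 2 cannot benefit the principal for small $t$. Then (8) holds with $\langle p,h\rangle$ on the right. We may omit the inequality $\sigma\ge0$, and so $\kappa=1$. ∎

The Theorem follows from Proposition 1 when $p$ is first-best, and from Propositions 2 and 4 otherwise. Its formula for $\beta$ restates $\min_db(d,\theta)=0$.

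## 4 Optimal distortion under mutual information

Write $v(d)=\sum_\theta v(d,\theta)$. For mutual information,

$$
c(p)=\sum_{d,\theta}p(d,\theta)\log\frac{p(d,\theta)}{p(d)\pi(\theta)},\qquad(Hv)(d,\theta)=\frac{v(d,\theta)}{p(d,\theta)}-\frac{v(d)}{p(d)}.
$$

This cost is convex but not strictly convex, so CR's proposition does not formally apply to it. By the Cauchy–Schwarz inequality, $\langle v,Hv\rangle=0$ exactly when each $v(d,\cdot)$ is a multiple of $p(d,\cdot)$. Thus $H$ is positive definite on $T$ exactly when the posteriors $p(\cdot|d)$ are linearly independent.

The Theorem therefore covers a full-support $p$ whenever its posteriors are linearly independent or all outputs are positive. Since $Hp=0$,

$$
\gamma(d,\theta)=\hat\gamma(d)-\frac{\lambda(d,\theta)}{p(d,\theta)},\qquad\hat\gamma(d)=\frac{\lambda(d)}{p(d)}.
$$

By (4), $b(d,\theta)$ is the point of $[0,y(d,\theta)]$ nearest to $ay(d,\theta)-\beta(\theta)-\hat\gamma(d)$. This is CR's contract with a decision-dependent transfer.

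## 5 Three examples

Each example has a strictly convex, twice continuously differentiable cost and a full-support experiment that is optimal without the capacity constraint. These are the hypotheses listed in CR's proposition. The costs are not Blackwell monotone, but with two or more decisions no strictly convex cost is, since a monotone cost is constant on the convex set of uninformative experiments.

The first two examples have one state, two decisions, and $c(q)=\frac12q_1^2+\frac12(q_1+q_2)^2$. A contract with $b_1-b_2=\frac12$ induces $p=(\frac12,\frac12)$. Subtracting the two coordinates of (3) at rate $\alpha$ gives

$$
\alpha(y_1-y_2)-\tfrac12=\tfrac12(1-\xi)-\lambda_1.\tag{9}
$$

**A negative scaled payoff.** Let $k=\infty$, $\alpha<1$ and $b=y=(\frac32,1)$. The agent strictly prefers $(b,p)$ to every other feasible profile, so it lies in $\mathscr P(\alpha)$. The left side of (9) is negative and $\lambda_1\le0$. Hence $\xi>1$.

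**Exactly exhausted capacity.** Let $k=c(p)$, $\alpha=1$, $y=(3,1)$ and $b=(1,\frac12)$. Capacity requires $q_1\le\frac12$, so $p$ is first-best and $(b,p)\in\mathscr P(1)$. Here $\lambda=0$, and (9) gives $\xi=-2$. There is no decomposition at rate $1$, though there is one at rate $\frac14$.

**A singular Hessian with zero outputs.** Take two decisions, two equally likely states, $\alpha=1$ and $k=\infty$. For a large $M$ and then a small $\eta>0$, put

$$
x=\big(q(d_1,\theta_1)-\eta,\ q(d_1,\theta_2)-\tfrac14\big),\qquad\varepsilon=(M-\log|x|)^{-1/4},
$$

with $\varepsilon=0$ at $x=0$. Let

$$
f(x)=\tfrac12x_1^2+\tfrac12(x_1-\varepsilon x_2)^2,\qquad c(q)=1+\eta x_1+f(x)+\sum_\theta\Big(\sum_dq(d,\theta)-\tfrac12\Big)^2.
$$

On $0<|x|<1$, the derivatives of $\varepsilon$ of order $n=1,2$ are $O(\varepsilon^5/|x|^n)$, uniformly in $M\ge1$. Therefore

$$
\nabla^2f=\begin{pmatrix}2&-\varepsilon\\-\varepsilon&\varepsilon^2\end{pmatrix}+O(\varepsilon^5).
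$$

The displayed matrix has least eigenvalue at least $\varepsilon^2/3$. So for large $M$, both $f$ and $c$ are strictly convex and twice continuously differentiable, with $\nabla^2f(0)=\operatorname{diag}(2,0)$.

Let $y(d_1,\theta_1)=2\eta$ and let all other outputs be zero. A feasible contract is then a single bonus $u\in[0,2\eta]$. For small $\eta$ and $|x_1|\le\eta$, the intermediate value theorem gives $x_2\in[-\frac14,\frac14]$ with $x_1=\varepsilon x_2$. Hence the agent chooses $x_1=u-\eta$, and the principal earns $u(2\eta-u)$.

Her unique best profile has $u=\eta$ and $x=0$. It is Pareto optimal and participation is slack, so Lagrange multipliers must have $\xi=0$ and $\lambda(d_1,\theta_1)=0$. Then $\phi(d_1,\theta_1)=\eta$. Subtracting the two coordinates of (3) in state $\theta_1$, at rate $1$, gives $\eta=2\eta-2\eta$, which is false.

## 6 Discussion

**The piece rate as a limit.** CR obtain their rate $\alpha^*$ as a limit of rates at which capacity is slack, and apply it to all second-best contracts under a lower hemicontinuity condition. The proof of Proposition 3 covers this situation. Suppose that $(b_n,p_n)\in\mathscr P(\alpha_n)$ with $c(p_n)<k$, and that $(\alpha_n,b_n,p_n)\to(\alpha^*,b,p)$, where $p$ is smooth and $H$ is positive definite on $T$. The ratios $\ell_i$ converge, and any strict inequality $b_i<y_i$ or $b_j>0$ also holds for $b_n$ when $n$ is large. So (6) holds in the limit, and $(b,p)$ decomposes at rate $\alpha^*$. The Theorem needs no hemicontinuity, but its rate need not be $\alpha^*$.

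**The piece rate and capacity.** CR's link between the two rests on a direct comparison. Suppose that $(b,p)\in\mathscr P(\alpha)$ and $(b',p')\in\mathscr P(\alpha')$ give the agent the same utility, with $\alpha<\alpha'$ and $k=\infty$. Pareto optimality gives

$$
\alpha\langle p'-p,y\rangle\le c(p')-c(p)\le\alpha'\langle p'-p,y\rangle,
$$

so $c(p')\ge c(p)$. At a fixed utility for the agent, it takes a weakly higher rate to use up a larger capacity. We do not claim that the rate of Proposition 4 is monotone in $k$ in general.

## 7 Conclusion

At a full-support experiment with slack capacity and a positive definite Hessian, the decomposition is the agent's first-order condition, differentiated in the direction of the principal's claim. Pareto optimality is needed only for the restrictions on the multipliers, and these come from a cutoff rule.

## Appendix: standard results used

Proposition 3 uses only the first result below, together with the first-order condition for an interior maximum of a concave function. For the other two, see Rockafellar (1970, Sections 28 and 22).

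**Inverse function theorem.** A continuously differentiable map of a Euclidean space to itself, with invertible derivative at a point, has a continuously differentiable local inverse there.

**Kuhn–Tucker theorem.** Let $f$ be concave and $g$ convex on a convex set $C$, with $g<0$ somewhere on $C$. A point $x\in C$ with $g(x)\le0$ maximizes $f$ subject to $g\le0$ if and only if it maximizes $f-\mu g$ on $C$ for some $\mu\ge0$ with $\mu g(x)=0$. This gives (2), with $m=1+\mu$.

**Farkas' lemma.** Let $L,L_1,\dots,L_n$ be linear functionals on a finite-dimensional space. If $L\ge0$ wherever all $L_j\ge0$, then $L$ is a nonnegative combination of the $L_j$.
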